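\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{The exact subsample size for one-step polishing\\ of a generalised linear model with a smooth term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalised linear model can be fitted efficiently to $N$ rows of a database from a subsample of a little more than $N^{1/2}$ rows and one aggregation query. This note finds the subsample size $n$ that is needed when the linear predictor includes an unknown function of $d$ variables with $s$ derivatives, $s>d/4$. For linear, Poisson and logistic regression, with equally smooth dependence of the other predictors on those variables, full efficiency is possible if and only if $n$ grows faster than both $N^{(2s+d)/(4s+d)}$ and $N^{d/(4s)}$. Above this threshold, one query with one sum per coefficient is enough. At or below it, even a small power of $N$ adaptively chosen queries is not. For a twice-differentiable function of one variable the threshold is $N^{5/9}$.
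\end{abstract}

\section{Introduction}

\citet{lumley} fits a generalised linear model to a table of $N$ rows with two queries. The first draws $n$ rows at random, and the model is fitted to these in memory. The second sums the score over the whole table, for a single update. The result is as efficient as maximum likelihood when $n$ grows faster than $N^{1/2}$; see also \citet{suwang}. Lumley's software takes $n=N^{5/9}$. He suggests that harder models may call for either another iteration or a larger subsample, and derives the figure $N^{2/3}$ from \citet{cheng}.

With tens of millions of rows, one would often prefer to adjust for a variable such as trip distance or location by an unspecified smooth function. How large must the subsample then be, and can more iterations stand in for more rows? I answer both questions for the model
\begin{equation}\label{model}
E[Y\mid X,Z]=\mu\{\beta^TX+f(Z)\},\qquad X\in\mathbb{R}^p,\quad Z\in[0,1]^d,
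\end{equation}
with a Normal, Poisson or Bernoulli outcome and the canonical link. Let $f$ have smoothness $s$, and let the distribution of $X$ given $Z=z$ have smoothness $t\le s$ in $z$, where $s+t>d/2$. The density of $Z$ is unknown and need not be smooth. Then $\beta$ can be estimated efficiently exactly when
\begin{equation}\label{delta}
\frac{n}{N^{\frac12+\delta}}\to\infty,\qquad
\delta=\max\left\{\frac{d}{8s+2d},\ \frac{d}{2s+2t}-\frac12\right\}.
\end{equation}
Iteration does not help: the condition is still necessary if any number of aggregation queries is allowed, provided their total output is at most $N^\alpha$ bits for some $\alpha<2\delta$.

The method that attains the threshold keeps the two-query form:
\begin{enumerate}
\item On the subsample, estimate $\beta$ and $f$ with the usual amount of smoothing, and estimate a weighted regression of $X$ on $Z$ with almost none.
\item Sum the estimated efficient score over the table, and update $\beta$ once.
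\end{enumerate}

Section~\ref{theory} explains the threshold and its relation to earlier work. Section~\ref{impl} specifies the estimator, Section~\ref{example} works out some cases, and Section~\ref{discussion} discusses the scope of the result. The formal statements and proofs are in the Appendix.

\section{Theory and methods}\label{theory}

Write $\eta=\beta^TX+f(Z)$, $v=\mu'(\eta)$ and $h(Z)=E[vX\mid Z]/E[v\mid Z]$. The efficient score and information for $\beta$ are
$$U=\{X-h(Z)\}\{Y-\mu(\eta)\},\qquad \II=E\left[v\{X-h(Z)\}X^T\right]$$
\citep{severini}. With $\PP_N$ denoting the average over the table, I call $\hat\beta$ \emph{efficient} if, uniformly over the model,
\begin{equation}\label{eff}
\hat\beta=\beta+\II^{-1}\PP_NU+o_p(N^{-1/2}).
\end{equation}

In the iterations studied by \citet{cheng} the nuisance function is estimated from all the data. Here $f$ and $h$ are replaced by subsample estimates $\tilde f$ and $\hat h$, and the score acquires a bias that is essentially a weighted integral of $(\hat h-h)(\tilde f-f)$. Take $t=s$ for the moment, and let
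$$r=n^{-s/(2s+d)}$$
be the best rate for estimating $f$ from the subsample. The product-rate condition of \citet{dml} bounds the bias by $r^2$, and so asks for $n\gg N^{1/2+d/(4s)}$. Second-order methods, given enough knowledge of the density of $Z$, estimate such integrals with error $n^{-4s/(4s+d)}$, the familiar rate for quadratic functionals \citep{bickel,robins08,robins09}. That suggests $n\gg N^{1/2+d/(8s)}$. The true threshold is smaller than both, for every $s>d/4$.

The reason is that $\hat h$ does not need to be accurate. If it is fitted to separate rows and is nearly unbiased, its noise averages out in the integral, leaving $rn^{-1/2}$. A piecewise polynomial with $K$ pieces also leaves an approximation error $K^{-(s+t)/d}$, and it is consistent as long as $K=o(n)$. Making these two errors $o(N^{-1/2})$ gives the two terms in (\ref{delta}). Fitting the two nuisance functions on separate samples is due to \citet{newey}, and \citet{mcgrath} show the value of giving them different resolutions. Those papers use samples of comparable size for fitting and for evaluating the score. When $n\ll N$ the bias must be controlled far more tightly, and there are two obstacles.

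The first is the curvature of the link. For a working predictor $\tilde\eta$, define a weight $W$ and a function $\rho$ by
$$
\begin{array}{lll}
\text{Normal:}&W=1,&\rho(x)=x,\\
\text{Poisson:}&W=\mu(\tilde\eta),&\rho(x)=e^x-1,\\
\text{Bernoulli:}&W=\mu(\tilde\eta)(1-Y),&\rho(x)=e^x-1.
\end{array}
$$
Direct substitution shows that in each case
\begin{equation}\label{ident}
\mu(\eta)-\mu(\tilde\eta)=E[W\mid X,Z]\,\rho(\eta-\tilde\eta).
\end{equation}
So regressing $X$ on $Z$ with weights $W$ protects the score against error in $\tilde f$ to all orders. For logistic regression this is the identity behind the doubly robust estimators of \citet{tchetgen} and \citet{tan}.

The second obstacle is that least squares with only a few rows per piece is not nearly unbiased, because it inverts a noisy matrix. I use gradient steps on fresh batches of rows instead, moving from coarse pieces to fine ones and back again. The schedule is borrowed from multigrid methods \citep{brandt}. It removes the bias without losing even a logarithmic factor.

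The converse uses only the fact that an aggregation query can be run in parallel on parts of a table. I construct tables in which some rows carry information only about $f$ and others only about $h$, while an efficient estimator has to know how the fine structure of the two functions is correlated. Estimating such a correlation takes a lot of communication \citep{ghd,hadar}, a fact that \citet{liu} has applied to density estimation. The work lies in showing that a subsample of order $N^{1/2+\delta}$, seen in full by all parties, does not make the task easy. Each term of (\ref{delta}) needs its own argument.

\section{Implementation}\label{impl}

Divide $[0,1]^d$ into $K_j=2^{jd}$ equal cubes, the cubes of \emph{level} $j$. Let $V_j$ be the space of functions that are polynomials of degree less than $s$ on each cube. Let $\kappa_j(z,z')$ be the kernel of the orthogonal projection on $V_j$ under Lebesgue measure. It is zero unless $z$ and $z'$ share a cube, and is bounded by a constant times $K_j$.

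Suppose (\ref{delta}) holds. Since $\delta<1/2$ we can take $n=o(N)$, using fewer rows if necessary. Choose a coarse level $j_0$ with $2^{j_0}\asymp n^{1/(2s+d)}$, and a fine level $J$ such that $K=K_J$ satisfies
\begin{equation}\label{K}
n/\log n\le K=o(n),\qquad K^{-(s+t)/d}=o(N^{-1/2}).
\end{equation}
Split the subsample into nine parts of size $n_0=\lfloor n/9\rfloor$. Each part is used once.

The starting values $(b_0,\tilde f)$ maximise the likelihood of the first part over a compact convex set $\Theta$. This set consists of the pairs $(b,g)$ with $|b|\le L$ and $g\in V_{j_0}$ for which the Taylor coefficients of $g$ at the centre of each cube are at most $L$ in absolute value. Here $L$ is the bound in the assumptions of the Appendix.

A \emph{polishing step} from a value $b$ uses $\tilde\eta=b^TX+\tilde f(Z)$ and the corresponding $W$. Start from $\hat h=0$ and visit the levels
$$j_0,\ j_0+1,\ \dots,\ J,\ J,\ \dots,\ j_0+1,\ j_0.$$
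At each visit to level $j$, repeat $\ell$ times, each time with $m_j$ fresh rows, the update
\begin{equation}\label{update}
\hat h\leftarrow\hat h+\frac{\gamma}{m_j}\sum_i W_i\{X_i-\hat h(Z_i)\}\kappa_j(Z_i,\cdot),
\end{equation}
where
$$m_j=\left\lfloor\frac{n_0}{7\ell\{1+\min(j-j_0,J-j)\}^2}\right\rfloor.$$
The step size $\gamma$ and the number $\ell$ are constants, specified in the Appendix. All the batches fit within one part. On another part, compute $\hat\II$, the average of $W\{X-\hat h(Z)\}X^T$. Finally, with $\PP_m$ the average over $m$ further rows, set
$$b^+=b+\hat\II^{-1}\PP_m\hat U,\qquad \hat U=\{X-\hat h(Z)\}\{Y-\mu(\tilde\eta)\},$$
or $b^+=b$ if $\hat\II$ is singular.

The estimator takes three polishing steps, keeping $\tilde f$ fixed. The first two are done in memory with $m=n_0$; their results, projected on the ball of radius $L$, are $b_1$ and $b_2$. The third uses the $m=N-n$ rows outside the subsample and gives $\hat\beta$. Its variance is estimated by $\hat\II^{-1}/N$, symmetrised.

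Only this last score needs the database. The query looks up the coefficients of $\tilde f$ and $\hat h$ in a table with $K$ rows and returns the $p$ sums of $\hat U$; the contribution of the subsample is then subtracted in memory.

\section{Examples}\label{example}

Table~\ref{tab} takes $s=t=2$. With one smooth term in one variable the threshold is $N^{5/9}$. By coincidence, Lumley's default is exactly the borderline for this model: any subsample of larger order is enough, and no constant multiple of $N^{5/9}$ is. The same holds for every $t\in(0,2]$.

\begin{table}[ht]
\centering
\caption{The power of $N$ that the subsample size must exceed when $s=t=2$. A dash means that no $n\le N$ meets the condition.}\label{tab}
\begin{tabular}{lcccc}
\hline
&$d=1$&$d=2$&$d=4$&$d=6$\\
\hline
From the product rate&$5/8$&$3/4$&--&--\\
From the second-order rate&$9/16$&$5/8$&$3/4$&$7/8$\\
Exact threshold&$5/9$&$3/5$&$2/3$&$3/4$\\
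\hline
\end{tabular}
\end{table}

For a sense of scale, Lumley's taxi analysis has 86 million rows. A smooth function of pick-up location has $d=2$, and $N^{3/5}$ is about 58,000 where $N^{3/4}$ is about 890,000. A smooth function of both ends of the trip has $d=4$, and $N^{2/3}$ is about 195,000. These figures ignore constants and are not the results of experiments.

When $t=s$, a subsample of $N^{2/3}$ rows is enough exactly when $s>d/2$. The second term in (\ref{delta}) takes over at $s=d/\sqrt8$, and the threshold approaches $N$ as $s$ falls to $d/4$. As $s\to\infty$ it approaches the parametric $N^{1/2}$.

\section{Discussion}\label{discussion}

In a parametric model, rows and iterations can be traded. Each further score query multiplies the error by about $n^{-1/2}$, so any power of $N$ is a large enough subsample if a few more queries are allowed \citep{jordan}. A smooth term ends this trade. The bias is spread over at least $N^{2\delta}$ local features of $f$ and $h$, and a short aggregate says too little about them.

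Some limit on the output of the queries is needed, since a wide enough query could return a larger subsample. The lower bound concerns simple random subsamples, and it concerns full efficiency; it does not say how quickly precision is lost below the threshold. The estimator relies on a correct mean model and known smoothness, and I have not tried to optimise its constants. Adapting to unknown smoothness, and using outcome-dependent subsamples, are natural next questions.

\appendix
\section{Theorems and proofs}

For $a>0$, the norm $\|g\|_{C^a}$ on a cube is the sum of the suprema of the partial derivatives of $g$ of order less than $a$, including $g$ itself, and the H\"older constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Fix $p$, $d$, $0<t\le s$ with $s+t>d/2$, and $L\ge2\sqrt p$. Fix one of the three families, taking unit variance for the Normal. Let $\mathcal P$ be the set of distributions that satisfy (\ref{model}) and the following conditions.
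\begin{enumerate}
\item $|\beta|\le L$ and $\|f\|_{C^s}\le L$.
\item $Z$ has a density between $1/L$ and $L$, and $\mathrm{var}(X\mid Z)\ge \mathrm{Id}_p/L$.
\item Given $Z=z$, $X$ has a density $q(x\mid z)$ with respect to some probability measure on $\{|x|\le L\}$ that does not depend on $z$, and $\|q(x\mid\cdot)\|_{C^t}\le L$ for all $x$.
\end{enumerate}
The rows are independent draws from some $P\in\mathcal P$. All order symbols are uniform over $\mathcal P$, $C$ denotes a constant that may change from line to line, and $\|\cdot\|_2$ is the $L^2(P)$ norm.

An \emph{aggregation query} maps each row, by any measurable function, into a finite set with a commutative and associative operation and an identity element. It returns the combination of the $N$ values. It costs $b$ bits if the set has at most $2^b$ elements. This covers exact counts, fixed-point sums and maxima, with or without grouping. A \emph{procedure} sees a simple random sample of $n$ rows and then issues queries, each of which may depend on the subsample, the earlier answers and a random seed. Computation and the length of the queries are unrestricted.

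\subsection{Sufficiency}

\begin{theorem}\label{upper}
If $n/N^{1/2+\delta}\to\infty$, the estimator of Section~\ref{impl} is efficient over $\mathcal P$, and $\hat\II=\II+o_p(1)$. It can be computed with one aggregation query costing $O(\log N)$ bits.
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{pilot}
$|b_0-\beta|+\|\tilde f-f\|_2=O_p(r)$.
\end{lemma}

\paragraph{Proof:} Let $\mathcal V$ be the space of functions $b^Tx+g(z)$ with $g\in V_{j_0}$. Its dimension is $O(K_{j_0})$, and $K_{j_0}/n\asymp r^2$. By conditions 2 and 3, $\|b^TX+g\|_2\asymp|b|+\|g\|_2$, and hence $\|\cdot\|_\infty^2\le CK_{j_0}\|\cdot\|_2^2$ on $\mathcal V$. Let $\|\cdot\|_{n_0}$ be the empirical norm on the first part. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp} gives $\|\cdot\|_{n_0}^2\ge\|\cdot\|_2^2/2$ on $\mathcal V$, except with probability at most $CK_{j_0}\exp\{-n/(CK_{j_0})\}\to0$.

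Replacing $f$ by its Taylor polynomials gives a point of $\Theta$ whose predictor $\bar\eta$ has $\|\bar\eta-\eta\|_\infty\le Cr$. Let $\tilde\eta$ be the fitted predictor. As $\Theta$ is convex, $\PP_{n_0}[\{Y-\mu(\tilde\eta)\}(\tilde\eta-\bar\eta)]\ge0$. All the predictors are bounded, so $\mu'$ is bounded above and away from zero, and
$$\|\tilde\eta-\bar\eta\|_{n_0}^2\le C\,\PP_{n_0}[\{Y-\mu(\bar\eta)\}(\tilde\eta-\bar\eta)]\le C(R+r)\|\tilde\eta-\bar\eta\|_{n_0}.$$
Here $R$ is the empirical norm of the least-squares projection of $Y-\mu(\eta)$ on $\mathcal V$. Since $ER^2\le CK_{j_0}/n\le Cr^2$, the result follows. \qed

\bigskip
For the next two lemmas, fix $M$ and a non-random $(b,\tilde f)\in\Theta$ with $|b-\beta|+\|\tilde f-f\|_2\le Mr$. Constants may depend on $M$. Define
$$h^*(z)=\frac{E[WX\mid Z=z]}{E[W\mid Z=z]},\qquad u=\rho(f-\tilde f),\qquad \omega(dz)=E[W\mid Z=z]\,P(dz).$$
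Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\omega)$.

In each family $E[W\mid X,Z]$ is a smooth positive function of $(\tilde\eta,\eta)$ that equals $v$ when $\tilde\eta=\eta$. So the density of $\omega$ lies between $1/C_0$ and $C_0$, for some $C_0\ge2$ depending only on $L$, $s$ and $d$. Also $\|h^*-h\|\le Cr$ and $\|u\|\le Cr$. On each cube of level $j_0$, the product and chain rules give $\|u\|_{C^s}\le C$ and, by condition 3, $\|h^*\|_{C^t}\le C$.

The constants in (\ref{update}) are $\gamma=1/C_0$ and any $\ell$ such that
$$\theta^\ell\le2^{-s-d-2},\qquad\text{where }\theta=1-C_0^{-2}.$$

\begin{lemma}\label{cycle}
The final $\hat h$ satisfies $\|\hat h-h^*\|=o_p(1)$ and
$$\langle h^*-\hat h,u\rangle=O_p\left(rn^{-1/2}+K^{-(s+t)/d}\right).$$
\end{lemma}

\paragraph{Proof:} Work with one coordinate of $X$ and put $e=h^*-\hat h$. Let $A_jg=\int\kappa_j(\cdot,z)g(z)\,\omega(dz)$ and $G_j=\mathrm{Id}-\gamma A_j$. An update at level $j$ is
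$$e\leftarrow G_je+D,$$
where $D\in V_j$ has mean zero given the earlier batches.

The operator $A_j$ is self-adjoint on $L^2(\omega)$ with range in $V_j$, and $\langle A_jg,g\rangle=\int(A_jg)^2dz\le C_0\|g\|^2$. For $g\in V_j$ we have $\|g\|^2=\int g\,A_jg\,dz$, so Cauchy--Schwarz gives $\langle A_jg,g\rangle\ge\|g\|^2/C_0$. Thus $G_j$ is self-adjoint, is the identity on $V_j^\perp$, and has norm at most $\theta$ on $V_j$. All of this also holds separately on each cube of level $j$.

\emph{Stability.} For a random function $g$, define a norm by
$$|g|_j^2=\max_Q K_j\,E\int_Qg^2\,d\omega,$$
the maximum being over cubes of level $j$. Then $|g|_{j-1}\le|g|_j\le2^{d/2}|g|_{j-1}$ and $|G_jg|_j\le|g|_j$. Since $W$ is bounded, $|X-\hat h(Z)|\le2L+|e(Z)|$ and $\int\kappa_j(z,\cdot)^2d\omega\le CK_j$, we have
$$|D|_j\le\alpha_j(1+|e|_j),\qquad \alpha_j=C(K_j/m_j)^{1/2}.$$
So an update multiplies $1+|e|_j$ by at most $1+\alpha_j$. Moreover
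$$\sum_j\alpha_j\le C(K/n)^{1/2}\sum_{j\le J}2^{-(J-j)d/2}(1+J-j)\to0.$$

On the way up, $\hat h\in V_j$ at level $j$. The component of $e$ in $V_j^\perp$ is therefore that of $h^*$, and has $|\cdot|_j$ norm at most $C2^{-jt}$. Let $a_j$ be the value of $|e|_j$ at the end of this visit, and let $a_{j_0-1}=|h^*|_{j_0-1}\le C$. For large $N$, uniformly in $j$,
$$a_j\le C2^{-jt}+\theta^\ell2^{d/2}a_{j-1}+C\alpha_j(1+a_{j-1})\le\tfrac12a_{j-1}+o(1).$$
Hence the $a_j$ are bounded, and $a_J\to0$ because $J-j_0\to\infty$. On the way down, changing level does not increase the norm, and $\prod_j(1+\alpha_j)^\ell\to1$. So $|e|_j\le C$ at every update of level $j$, and at the end $E\|e\|^2\le|e|_{j_0}^2\to0$. This proves the first claim.

\emph{Bias.} Put $H_j=G_j^\ell\cdots G_{j_0}^\ell$ and $H_{j_0-1}=\mathrm{Id}$. For any $g$ we have $H_{j-1}g-g\in V_j$, so
$$\|H_jg\|\le\mathrm{dist}(g,V_j)+\theta^\ell\|H_{j-1}g\|.$$
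Now $\mathrm{dist}(u,V_j)\le C2^{-js}$ for $j\ge j_0$, and $\|u\|\le C2^{-j_0s}$. By induction,
\begin{equation}\label{Hu}
\|H_ju\|\le C2^{-js},\qquad j_0-1\le j\le J.
\end{equation}
In the same way $\|H_Jh^*\|\le C2^{-Jt}+C\theta^{\ell(J-j_0)}\le C2^{-Jt}$, where the last step uses $(J-j_0)/J\to2s/(2s+d)$. The way down applies the adjoint of $H_J$, so the final error has
$$|E\langle e,u\rangle|=|\langle H_Jh^*,H_Ju\rangle|\le C2^{-J(s+t)}=CK^{-(s+t)/d}.$$

\emph{Variance.} The difference $\langle e,u\rangle-E\langle e,u\rangle$ is a sum of martingale differences $\langle D,g\rangle$, one per update. Here $g$ is the non-random function obtained by applying the later operators to $u$ in reverse order. For an update at level $j$, in either direction, $g$ is obtained from $H_{j-1}u$ by contractions, so $\|g\|\le C2^{-js}$ by (\ref{Hu}).

The term $\langle D,g\rangle$ is $-\gamma$ times a centred batch average of $W\{X-\hat h(Z)\}A_jg(Z)$. On a cube $Q$ of level $j$ we have $(A_jg)^2\le CK_j\int_Qg^2d\omega$. Therefore
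$$E\langle D,g\rangle^2\le\frac{C}{m_j}E\int(1+e^2)(A_jg)^2d\omega\le\frac{C}{m_j}(1+|e|_j^2)\|g\|^2\le\frac{C2^{-2js}}{m_j}.$$
The total variance is at most $Cn^{-1}\sum_{j\ge j_0}2^{-2js}(1+j-j_0)^2\le Cr^2/n$. \qed

\begin{lemma}\label{step}
A polishing step has $\hat\II=\II+o_p(1)$ and
$$b^+-\beta=\II^{-1}\PP_mU+o_p(m^{-1/2})+O_p\left(r|b-\beta|+rn^{-1/2}+K^{-(s+t)/d}\right).$$
\end{lemma}

\paragraph{Proof:} Let $\Delta=\beta-b$, and let $P$ denote expectation over a new row with $\hat h$ fixed. Put $\bar\II=P[W(X-\hat h)X^T]$. Lemma~\ref{cycle} gives $\|\hat h-h\|_2=o_p(1)$. Hence $\bar\II=\II+o_p(1)$, $\hat\II=\bar\II+O_p(n^{-1/2})$ and $\|\hat U-U\|_2=o_p(1)$. The last of these implies
$$(\PP_m-P)\hat U=\PP_mU+o_p(m^{-1/2}).$$
Since $\rho'(0)=1$,
$$\rho(\eta-\tilde\eta)=u(Z)+X^T\Delta+O\{|\Delta|(|\Delta|+|f-\tilde f|)\}.$$
So (\ref{ident}) and Cauchy--Schwarz give
$$P\hat U=P[W(X-\hat h)\rho(\eta-\tilde\eta)]=\langle h^*-\hat h,u\rangle+\bar\II\Delta+O_p(r|\Delta|).$$
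Substitute these into $b^+-\beta=\hat\II^{-1}\{(\PP_m-P)\hat U+P\hat U-\hat\II\Delta\}$. The result follows from Lemma~\ref{cycle}, since $n^{-1/2}\le r$ and $\II^{-1}$ is bounded by condition 2. \qed

\paragraph{Proof of Theorem~\ref{upper}:} Each step uses fresh rows, so Lemma~\ref{step} applies conditionally on the earlier ones. Starting from Lemma~\ref{pilot} and using (\ref{K}),
$$b_1-\beta=O_p(r^2+n^{-1/2}),\qquad b_2-\beta=O_p(r^3+n^{-1/2}).$$
As $s>d/4$, we have $r^3\le n^{-1/2}$. The third step then gives
$$\hat\beta-\beta=\II^{-1}\PP_{N-n}U+O_p(rn^{-1/2})+o_p(N^{-1/2}).$$
Here $rn^{-1/2}=n^{-(4s+d)/(4s+2d)}=o(N^{-1/2})$ by (\ref{delta}), and $\PP_{N-n}U=\PP_NU+o_p(N^{-1/2})$ because $n=o(N)$. This proves (\ref{eff}).

Finally, truncate the summands at $\pm N$ and round them to multiples of $1/N$, so that the sums need $O(\log N)$ bits. Since $P|\hat U|^2=O_p(1)$, with probability tending to one no row outside the subsample is truncated. Rounding changes $\hat\beta$ by $O_p(1/N)$. \qed

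\subsection{Necessity}

\begin{theorem}\label{lower}
Suppose $\liminf n/N^{1/2+\delta}<\infty$ and $0<\alpha<2\delta$. No procedure whose queries cost at most $N^\alpha$ bits in total is efficient over $\mathcal P$.
\end{theorem}

I use the following result of \citet{hadar}, which is their inequality (10), a consequence of their Theorems 4 and 5. Alice and Bob hold the two coordinates of a sequence of independent pairs of uniform signs, each pair having correlation $\varrho$. They exchange at most $B$ bits, in any number of rounds and with private randomness. Then the distribution $P^\varrho$ of their transcript satisfies
\begin{equation}\label{hlps}
\KL(P^\varrho\,\|\,P^0)\le\varrho^2B.
\end{equation}

I also need to bound some likelihood ratios. If $g$ has mean zero and $|g|\le1$, \emph{clipping} $g$ at $\tau$ means replacing it by $g1\{|g|\le\tau\}$ minus the mean of that function. The result has mean zero, is bounded by $2\tau$, has no larger variance, and is within $2\Pr(|g|>\tau)$ of $g$ in $L^1$.

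\paragraph{Proof:} Suppose the procedure is efficient, and pass to a subsequence on which $n\le MN^{1/2+\delta}$, with $M\ge1$. A small constant $c>0$ will be chosen depending on $M$. The constants $C$ depend on neither.

\emph{The distributions.} Take a smooth non-zero function $\phi_0$, bounded by 1, supported in the interior of the unit cube, and odd under a reflection of the cube. Divide $[0,1]^d$ into $K$ equal cubes, where $K$ is now of the order of a positive power of $N$ to be chosen. Let $\phi$ be a rescaled copy of $\phi_0$ on each. Give cube $k$ two signs $\lambda_k$ and $\lambda_k'$, and take amplitudes $\epsilon'=cK^{-s/d}$ and $\epsilon\le cK^{-t/d}$.

Let $Z$ be uniform and $\beta=0$. For $z$ in cube $k$, let $f(z)=\lambda_k'\epsilon'\phi(z)$. Let the coordinates of $X$ be independent signs, the first with mean $\lambda_k\epsilon\phi(z)$ and the rest with mean zero. For small $c$ all these distributions are in $\mathcal P$. Perturbations of this kind are standard \citep{robins09}.

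\emph{What efficiency reveals.} Add one query, costing $O(\log N)$ bits after rounding as above, for $T=\PP_N[X_1\{Y-\mu(0)\}]$, where the subscript denotes the first coordinate. The function $X_1\{Y-\mu(0)\}-U_1$ has variance $o(1)$. Because $\phi_0$ is odd, its mean is $a_N\Lambda$, where
$$\Lambda=\frac1K\sum_k\lambda_k\lambda_k',\qquad a_N=\epsilon\int\phi_0\{\mu(\epsilon'\phi_0)-\mu(0)\}\,dz\asymp\epsilon\epsilon'.$$
Also $\II\to\mu'(0)\mathrm{Id}_p$. So (\ref{eff}) implies that, uniformly in the signs,
\begin{equation}\label{Lambda}
\hat\Lambda:=\frac{T-\mu'(0)\hat\beta_1}{a_N}=\Lambda+o_p\left(\frac{1}{\epsilon\epsilon'\sqrt N}\right).
\end{equation}

\emph{Splitting the table.} Let $p_\pm$ be the densities of $Y$ at $\eta=\pm\epsilon'\phi(z)$. Let $R_z$ be the distribution under which $X$ is uniform on $\{\pm1\}^p$ and, independently, $Y$ has density $(p_++p_-)/2$. Relative to $R_z$, the density of $(X,Y)$ given $Z=z$ in cube $k$ is
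$$(1+\lambda_k\xi)(1+\lambda_k'\xi'),\qquad \xi=\epsilon\phi(z)x_1,\quad\xi'=\frac{p_+-p_-}{p_++p_-}.$$
In all three families $|\xi'|\le C\epsilon'(1+|y|)$, and $Y$ has exponentially decaying tails. Clip $\xi'$ at $C\epsilon'\log N$, for each $z$. With $C$ large this changes the distribution of the table by $o(1)$ in total variation, so (\ref{Lambda}) still holds. For large $N$ the density is now a mixture of three densities:
$$\tfrac13(1+3\lambda_k\xi)+\tfrac13(1+3\lambda_k'\xi')+\tfrac13(1+3\lambda_k\lambda_k'\xi\xi').$$

Label each row 1, 2 or 3 by its component, and write $\zeta_i$ for $3\xi$, $3\xi'$ or $3\xi\xi'$ accordingly. The \emph{design} consists of all the $Z_i$ and labels, the positions of the subsample, and the seed. It is independent of the signs, and I treat it as known to everyone. Given the design, bounding Kullback--Leibler divergence from $\prod_iR_{Z_i}$ by $\chi^2$ divergence row by row shows that any set of rows in cube $k$ has mutual information
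\begin{equation}\label{info}
I(\lambda_k,\lambda_k';\text{rows})\le\sum_iR_{Z_i}\zeta_i^2.
\end{equation}
The terms are at most $C\epsilon^2$, $C\epsilon'^2$ and $C\epsilon^2\epsilon'^2$ for labels 1, 2 and 3.

Make the subsample and the rows with label 3 public. Give Alice the other rows with label 1, which depend only on $\lambda$. Give Bob the other rows with label 2, which depend only on $\lambda'$. They can answer any query by each announcing the aggregate of their own rows. So they can compute $\hat\Lambda$ by exchanging $B=O(N^\alpha)$ bits.

\medskip
\emph{Case 1: $\delta=d/(8s+2d)$.} Take $K\asymp N^{2\delta}=N^{d/(4s+d)}$ and $\epsilon=\epsilon'$, and let all the signs be independent and uniform. Then $N\epsilon^4/K\asymp c^4$ and $n\epsilon^2/K\le CMc^2$. By (\ref{Lambda}), $\hat\Lambda=\Lambda+o_p(K^{-1/2})$.

Given the design and the public rows, the pairs $(\lambda_k,\lambda_k')$ are independent, with posterior distributions $\pi_k$ on four points. By (\ref{info}),
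$$E\,\KL(\pi_k\,\|\,\text{uniform})\le C(n\epsilon^2+N\epsilon^4)/K\le CMc^2.$$
Call a cube good if $\pi_k$ gives each point mass at least $1/8$. For small $c$, Pinsker's and Markov's inequalities show that each cube is good with probability at least $3/4$. So with probability at least $1/2$, at least half the cubes are good.

For a good cube, $\pi_k$ is an equal mixture of the uniform distribution and another distribution. Introduce indicators of the mixture components, conditionally independent of the private rows given the signs and the public information. Let $F$ be the set of good cubes that use the uniform component. Make $F$ public, along with all the signs outside $F$. Given everything now public, the signs in $F$ are independent and uniform, and Alice and Bob can generate their rows from their own signs.

For large $N$, $|F|\ge K/5$ with probability at least $1/3$. We can therefore fix values of the public information for which $|F|\ge K/5$ and, conditionally, $\hat\Lambda=\Lambda+o_p(K^{-1/2})$. This gives a $B$-bit protocol that, on independent uniform inputs, outputs
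$$|F|^{-1/2}\sum_{k\in F}\lambda_k\lambda_k'+o_p(1).$$
Run the same protocol on inputs with correlation $\varrho=|F|^{-1/2}$. The likelihood ratio of the inputs has second moment $(1+\varrho^2)^{|F|}\le e$, so the error is still $o_p(1)$. The output converges in distribution to $N(0,1)$ for independent inputs and to $N(1,1)$ for correlated ones. But by (\ref{hlps}) the divergence between the two is at most $B/|F|\to0$, a contradiction.

\medskip
\emph{Case 2: $\delta=d/(2s+2t)-1/2$.} Since $\delta>0$ we have $s+t<d$, and so $t<d/2$. Take $K\asymp N^{1/2+\delta}$ and $\epsilon=cK^{-t/d}$, so that $N\epsilon^2\epsilon'^2\asymp c^4$. Under hypothesis 0 all the signs are independent and uniform. Under hypothesis 1 the $\lambda_k$ are independent and uniform and $\lambda'=\lambda$. By (\ref{Lambda}), $\hat\Lambda$ tends in probability to 0 and to 1 respectively. I show that its two distributions are in fact close.

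First replace the rows with label 3 by draws from $R_z$. For any signs the divergence this introduces is at most $CN\epsilon^2\epsilon'^2$, so the change in total variation is at most $Cc^2$. Call the resulting distributions $Q_0$ and $Q_1$, and absorb these rows into the design.

Given the design, the cubes are independent. In one cube, let $S$ and $S'$ be the subsample rows with labels 1 and 2, let $A$ and $A'$ be Alice's and Bob's rows, and drop the index $k$. Define an intermediate distribution, again a product over cubes, by
$$\bar Q(S,S',A,A')=Q_1(S,S')\,Q_1(A\mid S,S')\,Q_1(A'\mid S,S').$$

\emph{$\bar Q$ is close to $Q_0$.} We have $Q_0=Q_1(S,A)\,Q_1(S',A')$. With mutual informations computed under $Q_1$, the chain rule gives, in each cube,
\begin{align*}
\KL(\bar Q\,\|\,Q_0)&=I(S;S')+I(A;S'\mid S)+I(A';S\mid S')\\
&\le I(A,S;S')+I(A',S';S).
\end{align*}
For a set of rows $V$, put $m_V=E[\lambda\mid V]$. The density of $V$ given $\lambda$, relative to its marginal distribution, is $1+\lambda m_V$. So two disjoint sets of rows have joint density $1+m_Vm_{V'}$ relative to the product of their marginals. By the $\chi^2$ bound and then Pinsker's inequality,
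$$I(V;V')\le E m_V^2\;E m_{V'}^2\le4I(\lambda;V)\,I(\lambda;V').$$
Together with (\ref{info}), this bounds the divergence summed over cubes by $C\epsilon^2\epsilon'^2$ times the number of pairs of distinct rows that share a cube and include a subsample row. That number has expectation at most $Nn/K$. So $\KL(\bar Q\,\|\,Q_0)\le CMc^4$ for the whole table.

\emph{The queries cannot tell $Q_1$ from $\bar Q$.} As $N/K$ grows like a power of $N$, we may assume that no cube has more than $2N/K$ rows; other designs have probability $o(1)$. Put
$$\tau=\epsilon(N/K)^{1/2}\log^2N,\qquad\tau'=\epsilon'(N/K)^{1/2}\log^2N.$$
Then $\tau'^2\le CK^{2t/d-1}\log^4N\to0$ and $(\tau\tau')^2\le CN^{-2\delta}\log^8N$.

Write $m=m_A$ and $m'=m_{A'}$. We have $m=\tanh(\sum_i\operatorname{artanh}\zeta_i)$, the sum being over the rows of $A$. Given $\lambda$ the terms are independent and bounded by $C\epsilon\log N$. Their means are $O(\epsilon^2\log^2N)$, because $R_{Z_i}\zeta_i=0$. If $\tau<1/2$, the sum therefore has mean at most $\tau/2$ in absolute value for large $N$, and Hoeffding's inequality gives $\Pr(|m|>\tau)\le N^{-3}$. In that case clip $m$ at $\tau$ in the conditional density $1+\lambda m$. Treat $m'$ in the same way, using $\tau'$. This changes $Q_1$ and $\bar Q$ by $o(1)$ in total variation. Whether or not $\tau<1/2$, we now have
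$$|m|\le\min(1,2\tau),\qquad|m'|\le2\tau'\le1/2.$$

Condition on the subsample and let $\pi=E[\lambda\mid S,S']$. Under $Q_1$ the density of $(A,A')$, relative to the product of their unconditional marginals, is
$$1+\pi m+\pi m'+mm'=(1+\pi m)(1+\pi m')(1+gg'),$$
where
$$g=\frac{(1-\pi^2)m}{1+\pi m},\qquad g'=\frac{m'}{1+\pi m'}.$$
Under $\bar Q$ it is $(1+\pi m)(1+\pi m')$. The functions $g$ and $g'$ have conditional mean zero under $\bar Q$, with $|g|\le4\tau$ and $|g'|\le4\tau'$.

Now give Alice and Bob new uniform signs $\sigma$ and $\sigma'$ for each cube. Alice draws $A$ with density $(1+\pi m)\{1+\sigma g/(4\tau)\}$, and Bob draws $A'$ with density $(1+\pi m')\{1+\sigma'g'/(4\tau')\}$. If the new signs are independent, the rows have the conditional distribution given by $\bar Q$. If they have correlation $\varrho=16\tau\tau'$, the rows have the one given by $Q_1$. By (\ref{hlps}), the divergence between the two transcripts is at most
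$$\varrho^2B=O(N^{\alpha-2\delta}\log^8N)\to0,$$
for every value of the subsample. The design and subsample have the same distribution under $Q_1$ and $\bar Q$.

Adding the comparisons, the distributions of $\hat\Lambda$ under the two hypotheses are within $C\sqrt M c^2+o(1)$ in total variation. For small $c$ this is less than $1/2$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(1988)]{bickel}
Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393.

\bibitem[Brandt(1977)]{brandt}
Brandt, A. (1977). Multi-level adaptive solutions to boundary-value problems. \emph{Mathematics of Computation}, 31:333--390.

\bibitem[Chakrabarti and Regev(2012)]{ghd}
Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM Journal on Computing}, 41:1299--1317.

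\bibitem[Cheng(2013)]{cheng}
Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? \emph{Scandinavian Journal of Statistics}, 40:592--618.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.

\bibitem[Hadar et~al.(2019)]{hadar}
Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}. Numbering as in arXiv:1901.09100.

\bibitem[Jordan et~al.(2019)]{jordan}
Jordan, M.~I., Lee, J.~D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{Journal of the American Statistical Association}, 114:668--681.

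\bibitem[Liu(2021)]{liu}
Liu, J. (2021). A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

\bibitem[Lumley(2018)]{lumley}
Lumley, T. (2018). Fast generalised linear models by database sampling and one-step polishing. arXiv preprint, March 2018.

\bibitem[McGrath and Mukherjee(2022)]{mcgrath}
McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

\bibitem[Newey and Robins(2018)]{newey}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Robins et~al.(2008)]{robins08}
Robins, J., Li, L., Tchetgen, E., and van~der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.

\bibitem[Robins et~al.(2009)]{robins09}
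Robins, J., Tchetgen~Tchetgen, E., Li, L., and van~der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

\bibitem[Severini and Staniswalis(1994)]{severini}
Severini, T.~A. and Staniswalis, J.~G. (1994). Quasi-likelihood estimation in semiparametric models. \emph{Journal of the American Statistical Association}, 89:501--511.

\bibitem[Su and Wang(2024)]{suwang}
Su, M. and Wang, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

\bibitem[Tan(2019)]{tan}
Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

\bibitem[Tchetgen~Tchetgen et~al.(2010)]{tchetgen}
Tchetgen~Tchetgen, E.~J., Robins, J.~M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97:171--180.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

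\end{thebibliography}
\end{document}
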